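# Random Initialization without Sign Symmetry: Doubly Exponential Slowdown for Nonconvex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chi, Fan and Ma proved that, for phase retrieval in $\mathbb R^n$ with a Gaussian design, randomly initialized gradient descent reaches a neighborhood of the signal in $O(\log n)$ iterations. This paper asks how much of that guarantee survives for designs that share the good geometry of the Gaussian one.

We show that multiplying each of $m\gg n^4$ Gaussian design vectors by a factor between two absolute constants can keep gradient descent nearly orthogonal to the signal for $\exp(\exp(cn))$ iterations. On the same instance there are no spurious local minima, all smoothness and strict-saddle parameters are dimension-free, and spectral initialization is exact. We prove a matching upper bound $\exp(\exp(Cn))$ for every instance with such geometry. The bound drops to $O(\log n)$ if the loss has the sign symmetry behind the random-sign argument of Chen et al.

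## 1 Introduction

Consider recovering a unit vector $x^\natural\in\mathbb R^n$, up to sign, from the equations
$$y_i=(a_i^\top x^\natural)^2,\qquad 1\le i\le m,$$
with known design vectors $a_i$. For Gaussian designs, a local search started at a random point does this very quickly. Which property of the design makes that possible?

### 1.1 Gradient descent from a random start

The method in question is gradient descent (GD) on the least squares loss:
$$f(x)=\frac1{4m}\sum_{i=1}^m\big[(a_i^\top x)^2-y_i\big]^2,\qquad x^{t+1}=x^t-\eta_t\nabla f(x^t),\qquad x^0\sim\mathcal N(0,n^{-1}I_n).$$
The initial point is independent of the design. Write $|\cdot|$ for the Euclidean norm, $\operatorname{dist}(x)=\min_\pm|x\pm x^\natural|$, and
$$T_\gamma=\min\{t:\operatorname{dist}(x^t)\le\gamma\}.$$
For i.i.d. Gaussian $a_i$, $m\gtrsim n\log^{13}m$ and a small constant stepsize, Chen, Chi, Fan and Ma [CCFM19] proved that $T_\gamma\lesssim\log n$ with high probability, and that convergence is linear afterwards. They contrasted phase retrieval with the functions of [DJL+17], on which saddle points delay GD exponentially. They also proposed extending their theorem beyond Gaussian designs.

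### 1.2 Is benign geometry enough?

A natural extension would assume only a good landscape. We grant the landscape every advantage by making its parameters independent of the dimension.

**Definition 1.** For $\theta,\gamma\in(0,1)$, the loss $f$ is *$(\theta,\gamma)$-benign* if:

1. on $\{|x|\le3\}$, its Hessian has norm at most $1/\theta$ and is $1/\theta$-Lipschitz;
2. $\langle x,\nabla f(x)\rangle\ge\theta$ whenever $|x|\ge3/2$;
3. $\nabla^2f(x)\succeq\theta I$ whenever $\operatorname{dist}(x)\le2\gamma$;
4. every $x$ with $\operatorname{dist}(x)>\gamma$ has $|\nabla f(x)|\ge\theta$ or $\lambda_{\min}(\nabla^2f(x))\le-\theta$.

The proof in [CCFM19] also uses a symmetry. Rotate so that $x^\natural=e_1$, and write $x=(\alpha,w)$ and $a_i=(a_{i,1},a_{i,\perp})$. We call the design *sign-balanced* if
$$\sum_ia_{i,1}^3\,a_{i,\perp}^\top w=0\quad\text{and}\quad\sum_ia_{i,1}(a_{i,\perp}^\top w)^3=0\qquad\text{for all }w. \tag{1}$$
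Equivalently, $f(-\alpha,w)=f(\alpha,w)$. A Gaussian design satisfies (1) in expectation. These two sums appear as the terms $I_2$ and $I_4$ in [CCFM19, Section 4.3], where a random-sign sequence is built to control them.

### 1.3 Main findings

**Theorem 1.** *There are absolute constants $K,\kappa>1$ and $\theta,\gamma,c,\eta_0>0$ such that the following holds for all large $n$. Fix a unit vector $x^\natural$ and let $g_1,\dots,g_m$ be i.i.d. $\mathcal N(0,I_n)$. With probability $1-O(n^2/\sqrt m)$, there are factors $s_i\in[1/K,K]$ for which the design $a_i=s_ig_i$ has these properties.*

1. *The loss $f$ is $(\theta,\gamma)$-benign.*
2. *The spectral matrix is $\frac1m\sum_iy_ia_ia_i^\top=I_n+(\kappa-1)x^\natural x^{\natural\top}$.*
3. *With probability $1-O(n^{-0.1})$ over $x^0$, simultaneously for all stepsize sequences $\eta_t\in(0,\eta_0]$,*
$$|\langle x^t,x^\natural\rangle|\le2n^{-0.4}\qquad\text{for all }t\le\exp(\exp(cn)).$$

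**Theorem 2.** *Fix $\theta,\gamma\in(0,1)$ and a constant stepsize $0<\eta\le\theta^3/4$. There is a constant $C$ such that, for all large $n$ and every design with a $(\theta,\gamma)$-benign loss:*

*(a) $T_\gamma\le\exp(\exp(Cn))$ with probability $1-O(e^{-n/2})$;*

*(b) if the design is sign-balanced, then $T_\gamma\le C\log n$ with probability $1-O(n^{-1/2})$.*

**Corollary 1.** *For all large $n$ there is a distribution on $\mathbb R^n$, with density within an absolute constant factor of the standard Gaussian density, that has the following property. If the $a_i$ are i.i.d. from it and $n^{10}\le m\le e^n$, then with probability $1-o(1)$ the loss is $(\theta/2,\gamma)$-benign and GD with stepsizes at most $\eta_0$ has $T_\gamma\ge\frac1{10}\log m$.*

These results have several consequences.

- *The worst case is determined.* Over benign phase retrieval instances, random initialization costs $\exp(\exp(\Theta(n)))$ iterations in the worst case. Over sign-balanced ones it costs $O(\log n)$. In our example the first sum in (1) vanishes, and the second involves only $O(1)$ coordinates of $w$.
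- *Comparability with the Gaussian model is not enough.* The hard loss lies within a factor $K^4$ of the Gaussian loss at every point.
- *Initialization and perturbation both matter.* On the hard instance, the spectral method returns $\pm x^\natural$ exactly, with a constant eigengap. Perturbed GD [JGN+17], whose iterates stay in the ball where our smoothness bounds apply, reaches the convex region in $\operatorname{polylog}(n)$ iterations.
- *Independent samples do not restore the bound.* At $m=e^{n/2}$, the theorem of [CCFM19] still gives $O(\log n)$ iterations for Gaussian data, whereas Corollary 1 gives $\Omega(n)$.

## 2 Why can random initialization fail?

This section is informal. The proofs begin in Section 4.

### 2.1 A nearly flat sphere

Bounded weights can emphasize the equations with $y_i\approx1$. The loss is then close to the constant modulus loss [God80],
$$F_0(x)=\tfrac14\big(3|x|^4-2\alpha^4-2|x|^2+1\big).$$
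A random start is drawn to the sphere $\{\alpha=0,\ |w|^2=1/3\}$, on which $F_0$ is constant. Further bounded changes of the weights let us place a small quartic potential of our choice on this sphere.

We use that freedom to make the signal coordinate $\alpha$ slightly stable. We then add a bounded number of *exit coordinates* $u_i$, at least one of which is unstable at any time. Once an exit coordinate becomes large, a term $\alpha\sum_iu_i^3$ pushes the iterate toward $\pm x^\natural$. This term keeps the landscape benign, and it is the only one that violates (1).

### 2.2 A saddle that keeps turning

The exit $u_i$ grows at rate $\lambda-\operatorname{dist}(S,\mathcal L_i)^2$. Here $S$ is a low-dimensional projection of the iterate, and the $\mathcal L_i$ form a fine net of lines. At any moment $S$ is near some line, so the Hessian has an eigenvalue below a negative constant.

Suppose, however, that $S$ turns through a fixed angle whenever the elapsed time doubles. Then every exit has a negative time-averaged rate, and all of them shrink exponentially.

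### 2.3 Key ingredient: rotors

The turning must be generated by the quartic itself. A chain of $j$ angle doublings defines a valley along which an output $e^{i\psi}$ winds exponentially many times. A chain of $j$ squarings gives this valley a height proportional to $e^{-4\psi}$. Descent along it yields $\psi\approx\frac14\log t+\text{const}$, for a time doubly exponential in $j$.

We call this device a *rotor*. A large rotor takes a long time to start, so we use four, of sizes of order $\log\log\log n$, $\log\log n$, $\log n$ and $n$. Each keeps turning until the next has started.

## 3 Related work

For Gaussian phase retrieval, convergence from a spectral start was proved in [CLS15], and benign landscapes were established in [SQW18, CHLW23]. Han [Han25] extended the random initialization result of [CCFM19] to designs with independent sub-Gaussian entries at large aspect ratios. Fougereux, Josz and Li [FJL24] obtain a benign landscape and almost sure convergence from a deterministic fourth-moment condition, without bounding the search time. Slow dynamics under ill-conditioned designs are studied in [BLMI25], and hardness caused by degenerate saddles in [FWBH26]. We know of no earlier superlogarithmic lower bound for phase retrieval with dimension-free benign geometry.

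Randomly initialized GD almost never converges to a strict saddle [LSJR16]. The closest predecessor of Theorem 1 is the example of Du et al. [DJL+17], a spline with $\operatorname{poly}(n)$ parameters on which GD needs $e^{\Omega(n)}$ steps; see [Zuo20] for a planar version. We take from them the idea that waiting at one saddle contracts the direction needed at a later one. Their chain loses a fixed amount of objective value at each saddle, which a loss of bounded range cannot afford. Our example slides along a continuum of near-saddles instead, in the spirit of delayed loss of stability [Nei87].

Other ingredients also have precedents. The angle-doubling valley is a variant of Nesterov's Chebyshev–Rosenbrock function [Jar13]. Adversarial reweighting of random observations is the semi-random model of [CG18], where it creates spurious minima for matrix completion. Theorem 2(a) combines the talweg method of D'Acunto and Kurdyka [DK21] with a thin-set argument like that of [JGN+17].

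## 4 Analysis

Throughout, $x^\natural=e_1$ and $x=(\alpha,w)$. For a form (homogeneous polynomial) $p$, let $\|p\|$ be the Frobenius norm of its symmetric coefficient tensor. Then $\|pq\|\le\|p\|\|q\|$. On bounded sets, all derivatives of a form of bounded degree are $O(\|p\|)$ in operator norm, in any dimension.

### 4.1 Outline of the proof

The proof of Theorem 1 has four steps.

1. Identify a family of polynomials that are exactly the losses of rescaled Gaussian designs.
2. Construct the rotors.
3. Assemble them into a member of this family, and show that it is benign.
4. Derive an exact recursion for GD, and show by induction that the signal stays small.

Theorem 2 is proved in Section 4.6.

### 4.2 Losses of rescaled Gaussian designs

For a quadratic form $B$, a cubic form $J$ and a quartic form $U$ in $w$, define
$$F(\alpha,w)=\tfrac14\big[\kappa(\alpha^2-1)^2+(6\alpha^2-2)|w|^2+3|w|^4\big]+\varepsilon\big[U(w)-|w|^2B(w)+\alpha J(w)\big]. \tag{2}$$

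**Lemma 1.** *Fix $M\ge1$ and let $\varepsilon>0$ be small enough in terms of $M$. There are $K$ and $1<\kappa\le1+O(M^2\varepsilon^2)$, depending only on $M$ and $\varepsilon$, such that the following hold whenever $\|B\|,\|J\|,\|U\|\le M$.*

*(a) $F$ is the population loss of a distribution whose density relative to $\mathcal N(0,I_n)$ lies in $[1/K,K]$.*

*(b) With probability $1-O_{M,\varepsilon}(n^2/\sqrt m)$, there are $s_i\in[1/K,K]$ such that the design $s_ig_i$ has loss exactly $F$.*

*Proof.* See Appendix A. ∎

### 4.3 Rotors

Let $j$ be a large integer. A point of $\mathbb R^{3j+4}$ is written $\xi=(\vartheta,q)$, where
$$q=\Big(z_j,\ \frac bj,\ \frac{z_0}j,\dots,\frac{z_{j-1}}j,\ \frac{p_1}j,\dots,\frac{p_j}j\Big),\qquad z_k\in\mathbb C\cong\mathbb R^2,\quad\vartheta,b,p_k\in\mathbb R.$$
The *output* is $z(\xi)=z_j$. Set $p_0=b-\operatorname{Im}z_0$, and let $R(q)$ be the vector of quadratic forms
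$$|z_0|^2-b^2,\qquad bz_k-z_{k-1}^2,\qquad bp_k-p_{k-1}^2\qquad(1\le k\le j).$$
It vanishes on the curve $q(\psi)$ given by
$$b=1,\qquad z_k=\exp(i2^{k-j}\psi),\qquad p_k=\big(1-\sin(2^{-j}\psi)\big)^{2^k},\qquad-1\le\psi\le2^{j/2}.$$
Put $q_*=q(0)/|q(0)|$ and $\xi_*=(1,q_*)/\sqrt2$, and decompose $q=q_\parallel q_*+q_\perp$ orthogonally. The rotor is the quartic form
$$P(\xi)=\frac{\vartheta^2}2\big(j^{-10}|\xi|^2+j^{-5}|q_\perp|^2\big)+\frac{e^{-j^2}}2|R(q)|^2+\delta p_j^4,\qquad\delta=e^{-j^3}. \tag{3}$$
The first term moves $q$ to the start of the valley and then switches itself off. The second creates the valley, and the third tilts it. We have $\|P\|=O(j^{-4.5})$, and the derivatives of $P$ on bounded sets are $O(j^{-5})$.

**Lemma 2.** *There is an absolute $c_0>0$ such that the following holds for every $K'\ge1$ and all $j\ge j_0(K')$. Let $\xi^t$ be a finite or infinite sequence of unit vectors in which $\xi^{t+1}$ is the normalization of*
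$$\xi^t-h_t\big(\nabla P(\xi^t)+e_t\big),\qquad0<h_t\le1.$$
*Write $s_t=\sum_{i<t}h_i$, and assume that*
$$|e_t|\le K'e^{-s_t/K'},\qquad|\xi^0-\xi_*|+\sum_th_t|e_t|\le c_0.$$
*Then every line $\mathcal L\subset\mathbb R^2$ through the origin satisfies*
$$\sum_{i<t}h_i\operatorname{dist}(z(\xi^i),\mathcal L)^2\ge10^{-3}s_t\qquad\text{whenever }e^{j^4}\le s_t\le\exp(2^{j/4}).$$

*Proof.* See Appendix B. ∎

### 4.4 The hard instance

We use small absolute constants, chosen in this order: $\beta$ and $\rho$, then $\lambda$, then $c_*$, and finally $\varepsilon$. Set
$$j_4=\lfloor c_*n\rfloor,\qquad j_{l-1}=\lceil20\log_2j_l\rceil\quad(l=4,3,2).$$
Then $j_1\to\infty$, and
$$e^{j_1^4}=o(\log n),\qquad\exp(2^{j_{l-1}/4})\ge e^{j_l^5}. \tag{4}$$
Let $P_l$ and $\xi_{*l}$ be the rotor and the starting point with parameter $j_l$. Choose lines $\mathcal L_1,\dots,\mathcal L_N$ through the origin of $\mathbb R^8$, with $N=N(\lambda)$, such that
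$$\min_i\operatorname{dist}(S,\mathcal L_i)^2\le\lambda/2\qquad\text{for all }|S|\le1. \tag{5}$$

Split the coordinates as $w=(\tau,v,u,\xi_1,\dots,\xi_4,r)$. Here $\tau,v\in\mathbb R$, $u\in\mathbb R^N$, $\xi_l\in\mathbb R^{3j_l+4}$, and $r$ holds the remaining coordinates, at least $n/2$ of them. Put
$$S=(z(\xi_1),\dots,z(\xi_4)),\qquad\zeta=\tfrac12\sum_l\langle\xi_l,\xi_{*l}\rangle.$$
The hard instance is (2) with
$$\begin{aligned}
J&=\sum_iu_i^3,\\
B&=\tau^2+\frac{v^2}2+\frac\lambda2|u|^2+\frac{\rho^2}2\sum_lj_l^{-2}|\xi_l|^2,\\
U&=\frac1{\rho^2}\Big[\frac{(v^2+3\tau^2)^2}4-\tau^3v+\frac\beta2\tau^2(\zeta-\tau)^2\Big]+\sum_l\Big[\frac{|\xi_l|^4}{4j_l^2}+P_l(\xi_l)\Big]\\
&\qquad+\frac12\sum_iu_i^2\operatorname{dist}(S,\mathcal L_i)^2+\frac{|u|^4}2-\frac14\sum_iu_i^4 .
\end{aligned}$$
The coordinate $\tau$ grows first and launches the rotors. It is then suppressed by $v$, which also stabilizes $\alpha$.

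The two sums over $l$ have norm $o(1)$. Hence $\|B\|,\|J\|,\|U\|\le M$ for some $M=M(\beta,\rho,\lambda)$, and Lemma 1 applies. We will also use the AM–GM inequality
$$4|\tau^3v|\le\tfrac14(v^2+3\tau^2)^2. \tag{6}$$

**Lemma 3.** *For small enough $\varepsilon$ and large $n$, $F$ is $(\varepsilon^2,\gamma)$-benign for an absolute $\gamma>0$.*

*Proof.* See Appendix C. ∎

This proves part 1 of Theorem 1. Part 2 holds because the spectral matrix equals $-\nabla^2F(0)=\operatorname{diag}(\kappa,1,\dots,1)$.

### 4.5 Dynamics of gradient descent

With probability $1-O(n^{-0.1})$, the initial point satisfies
$$\begin{gathered}
\tfrac12\le|r^0|\le|x^0|\le2,\qquad|\tau^0|\ge n^{-0.6},\qquad|\xi_4^0|\le2\sqrt{c_*},\\
|\alpha^0|,\ |\tau^0|,\ |v^0|,\ |u^0|,\ |\xi_1^0|,\ |\xi_2^0|,\ |\xi_3^0|\le n^{-0.45}.
\end{gathered} \tag{7}$$
The rest of the argument is deterministic. Since $F$ is even, we may assume $\tau^0>0$.

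#### 4.5.1 An exact state evolution

By (2),
$$(1-O(\varepsilon))|x|^4-\kappa|x|^2\le\langle x,\nabla F(x)\rangle\le(3+O(\varepsilon))|x|^4-|x|^2. \tag{8}$$
For small $\eta_0$, a step therefore increases the norm when $\frac12\le|x|\le0.55$ and decreases it when $\frac32\le|x|\le2$. Steps have length at most $0.05$, so $\frac12\le|x^t|\le2$ for all $t$.

With $G=1-3|x|^2+2\varepsilon B(w)$, the gradient is
$$\begin{aligned}
\nabla_wF&=-Gw+\varepsilon\big(\nabla U-|w|^2\nabla B+\alpha\nabla J\big),\\
\partial_\alpha F&=-\big[G-2\varepsilon B+(\kappa-1)(1-\alpha^2)+2\alpha^2\big]\alpha+\varepsilon J.
\end{aligned}$$
In particular $r^{t+1}=(1+\eta_tG_t)r^t$, so dividing by $|r^t|$ eliminates $G$. Define
$$\tilde x^t=\frac{x^t}{|r^t|},\qquad\bar x^t=\frac{\tilde x^t}\rho,\qquad\mu_t=|\tilde w^t|^2,\qquad h_t=\frac{\eta_t\varepsilon|r^t|^2}{1+\eta_tG_t}\in(0,\varepsilon],\qquad\sigma_t=\sum_{i<t}h_i.$$
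Let $\mathsf D$ denote the one-step increment divided by $h_t$. By homogeneity,
$$\begin{aligned}
\mathsf D\bar\tau&=\bar\tau\big[2\mu-3(\bar v^2+3\bar\tau^2)+3\bar\tau\bar v-\beta(\bar\zeta-\bar\tau)(\bar\zeta-2\bar\tau)\big],\\
\mathsf D\bar v&=\bar v\big[\mu-\bar v^2-3\bar\tau^2\big]+\bar\tau^3,\\
\mathsf D\bar\xi_l&=\rho^2j_l^{-2}(\mu-|\bar\xi_l|^2)\bar\xi_l-\rho^2\nabla P_l(\bar\xi_l)+E_l,\\
\mathsf D\tilde u_i&=\tilde u_i\big[\mu\lambda-\operatorname{dist}(\tilde S,\mathcal L_i)^2-2|\tilde u|^2+\tilde u_i^2-3\tilde\alpha\tilde u_i\big],\\
\mathsf D\tilde\alpha&=\tilde\alpha\Big[-2B(\tilde w)+\frac{(\kappa-1)(1-\alpha^2)}{\varepsilon|r|^2}+\frac{2\tilde\alpha^2}\varepsilon\Big]-J(\tilde w).
\end{aligned} \tag{9}$$
The external force on rotor $l$ is
$$E_l=\tfrac\beta2\bar\tau^2(\bar\tau-\bar\zeta)\xi_{*l}+O(|\tilde u|^2|\bar S|).$$
Apart from $E_l$, the rotors interact only through radial forces. Radial forces affect the direction of $\bar\xi_l$ only by changing its stepsize.

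#### 4.5.2 Induction hypotheses

We claim that, as long as $\sigma_t\le\exp(2^{j_4/4})$,
$$|\bar\tau^t|,\ |\bar v^t|,\ |\bar\xi_l^t|\le2,\qquad|\tilde u^t|\le n^{-0.4}e^{-\lambda\sigma_t},\qquad|\tilde\alpha^t|\le n^{-0.4}. \tag{H}$$
These bounds hold at $t=0$ by (7). They imply $1\le\mu\le1+25\rho^2$, $|\bar\zeta|\le4$ and $|r|=|x|/|\tilde x|\ge1/3$.

**Lemma 4.** *Suppose (H) holds up to time $t$. Then $|\bar\tau|,|\bar v|,|\bar\xi_l|\le2$ at time $t+1$. If $\sigma_{t+1}\ge0.4\log n$, there is also an index $t_*$ with $\sigma_{t_*}\le0.4\log n$ such that, between times $t_*$ and $t+1$:*

*(a) $\bar v\ge0.99$;*

*(b) each direction $\bar\xi_l/|\bar\xi_l|$ satisfies the hypotheses of Lemma 2, with $K'=K'(\beta,\rho,\lambda)$ and stepsizes*
$$h'_{l,k}=(1+o(1))h_k|\tilde\xi_l^k|^2\in[c_1h_k,h_k],$$
*where $c_1\in(0,1)$ depends only on $\beta$ and $\rho$.*

*Proof.* See Appendix D. ∎

#### 4.5.3 Induction step

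Set $\lambda=c_1/12000$. Assume (H) up to time $t$, and write $\sigma=\sigma_{t+1}\le\exp(2^{j_4/4})$. By (9),
$$|\tilde u_i^{t+1}|\le|\tilde u_i^0|\exp\Big(2\lambda\sigma-\sum_{k\le t}h_k\operatorname{dist}(\tilde S^k,\mathcal L_i)^2\Big). \tag{10}$$
If $\sigma\le\log n$, this already gives the bound on $\tilde u$ in (H), since $|\tilde u^0|\le2n^{-0.45}$.

If $\sigma>\log n$, the sum of each rotor's stepsizes since $t_*$ lies in $[c_1\sigma/2,\sigma]$. By (4), the four intervals $[2e^{j_l^4}/c_1,\exp(2^{j_l/4})]$ cover $[\log n,\exp(2^{j_4/4})]$. Thus Lemma 2 applies to at least one rotor. Projecting $\tilde S$ and $\mathcal L_i$ onto its output plane gives
$$\sum_{k\le t}h_k\operatorname{dist}(\tilde S^k,\mathcal L_i)^2\ge\frac12\cdot10^{-3}\cdot\frac{c_1\sigma}2=3\lambda\sigma\qquad\text{for every }i.$$
So (10) again gives the bound on $\tilde u$.

It remains to bound $\tilde\alpha$. Since $B\ge0$ and $\kappa-1=O(\varepsilon^2)$, the bracket in its equation is always at most $O(\varepsilon)$. After $t_*$ we have $2B(\tilde w)\ge\rho^2\bar v^2$, so the bracket is at most $-\rho^2/2$. Also $|J(\tilde w)|\le n^{-1.2}$. Hence
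$$|\tilde\alpha^{t+1}|=O(n^{-0.45+O(\varepsilon)})\le n^{-0.4}.$$

Together with Lemma 4, this proves (H). Since $\sigma_t\le t$ and $|\alpha|\le2|\tilde\alpha|$, part 3 of Theorem 1 follows. ∎

*Proof of Corollary 1.* Take the distribution in Lemma 1(a). Its empirical fourth-moment tensor has mean squared Frobenius error $O(n^4/m)$, so the error is at most $m^{-1/4}$ with probability $1-o(1)$. On this event, $f-F$ is a sum of forms of norm $O(m^{-1/4})$, and $f$ is benign by Lemma 3 and (8).

The trajectories on $f$ and $F$ from the same initial point differ by $O(2^tm^{-1/4})$ as long as this quantity is small. For $t\le\frac1{10}\log m$ it is $o(1)$, so the claim follows from the analysis above. ∎

### 4.6 The upper bounds

Let $f$ and $\eta$ be as in Theorem 2, and let $\mathcal B=\{|x|\le2\}$. Since $\nabla f(0)=0$, we have $|\nabla f|\le2/\theta$ on $\mathcal B$. Conditions 1 and 2 of Definition 1 then show that GD maps $\mathcal B$ into itself, and $\eta\|\nabla^2f\|\le1/4$ there. Moreover, $x^0\in\mathcal B$ with probability at least $1-e^{-n/2}$.

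**Lemma 5.** *Every GD trajectory in $\mathcal B$ has total length $e^{O(n)}$.*

**Lemma 6.** *Let $r_0=\theta^2/(12n)$. There is an integer $C_1=C_1(\theta,\eta)$ such that, for large $n$ and every $t\ge n$, the following event has probability at most $e^{-t}$: $x^0\in\mathcal B$, $\operatorname{dist}(x^t)>\gamma$, and the next $C_1nt$ steps have total length less than $r_0$.*

*Proof.* See Appendices E and F. ∎

*Proof of Theorem 2(a).* Let $t_k=n(1+C_1n)^k$. By Lemma 6 and a union bound, with probability $1-O(e^{-n/2})$ the trajectory travels at least $r_0$ during every interval $[t_k,t_{k+1}]$ with $t_k<T_\gamma$. By Lemma 5 there are only $e^{O(n)}$ such intervals. ∎

*Proof of Theorem 2(b).* For a sign-balanced design,
$$4f=\kappa(\alpha^2-1)^2+(6\alpha^2-2)M_2(w)+M_4(w),$$
where now $\kappa$, $M_2$ and $M_4$ are the sample means of $a_{i,1}^4$, $a_{i,1}^2(a_{i,\perp}^\top w)^2$ and $(a_{i,\perp}^\top w)^4$. Each step therefore multiplies $\alpha$ by $1+\eta\Lambda$, where
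$$\Lambda=\kappa(1-\alpha^2)-3M_2(w).$$
The Hessian bound gives $\kappa\le1/\theta$ and $|\Lambda|\le1/\theta$ on $\mathcal B$.

Let $w_*$ minimize $f(0,\cdot)$, and put $b_*=M_2(w_*)=M_4(w_*)$. The point $(0,w_*)$ is critical. Its Hessian is block diagonal, with a positive semidefinite $w$-block. Condition 4 of Definition 1 therefore forces $\kappa-3b_*\ge\theta$. Minimizing $f(0,\cdot)$ along rays gives $M_2(w)^2\le b_*M_4(w)$ for all $w$.

Now let $x\in\mathcal B$ have $|\nabla f(x)|\le\iota$, for a small constant $\iota$. Since $\langle w,\nabla_wf\rangle=M_4-(1-3\alpha^2)M_2$, we obtain
$$M_2\le b_*(1-3\alpha^2)_++O(\sqrt\iota).$$

- If $\alpha^2\le1/2$, then $\Lambda\ge(\kappa-3b_*)(1-\alpha^2)-O(\sqrt\iota)\ge\theta/4$.
- If $\alpha^2>1/2$, then $M_2=O(\sqrt\iota)$, and $|\alpha\Lambda|\le\iota$ gives $|1-\alpha^2|=O(\sqrt\iota)$. Strong convexity at $x^\natural$ gives $2M_2\ge\theta|w|^2$. Hence $\operatorname{dist}(x)\le\gamma$.

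By the descent lemma, only $O(1)$ iterates have $|\nabla f|>\iota$, and each of them multiplies $|\alpha|$ by at least $3/4$. Every other step before $T_\gamma$ multiplies $|\alpha|$ by at least $1+\eta\theta/4$. Finally, $|\alpha^t|\le2$, and $|\alpha^0|\ge1/n$ with probability $1-O(n^{-1/2})$. Therefore $T_\gamma=O(\log n)$. ∎

## 5 Discussions

Dimension-free benign geometry guarantees a doubly exponential search time for randomly initialized GD in phase retrieval, and nothing better. Sign balance brings this down to a logarithm. Several questions remain.

- *Sample size.* We match all fourth moments, which takes $m\gg n^4$. This is within the range of [CCFM19], but far above their minimum. We do not know whether a bounded rescaling can cause a comparable slowdown at $m=n\operatorname{polylog}n$.
- *Robustness.* The example is asymptotic, has very large constants, and assumes exact arithmetic. Corollary 1 shows that a delay of order $\log m$ survives sampling noise. We have not proved a matching upper bound for i.i.d. designs.
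- *Approximate balance.* Theorem 2(b) assumes (1) exactly, so it does not cover a finite Gaussian sample. It would be useful to know how large the sums in (1) may be, relative to $\theta$, before the logarithmic bound fails.

## A Proof of Lemma 1

Let $\Pi$ be the space of polynomials of degree at most four in a standard Gaussian vector. Gaussian hypercontractivity gives $\|p\|_{L^4}\le9\|p\|_{L^2}$ on $\Pi$, and hence $\|p\|_{L^2}\le81\|p\|_{L^1}$ by Hölder's inequality. By Hahn–Banach, every $h\in\Pi$ therefore has a *bounded version* $H$, satisfying
$$\|H\|_\infty\le81\|h\|_{L^2},\qquad\mathbb E[Hp]=\mathbb E[hp]\quad\text{for all }p\in\Pi.$$

**Part (a).** Let $(X,g_\perp)\in\mathbb R\times\mathbb R^{n-1}$ be standard Gaussian, and put $Z=g_\perp^\top w$. For a form $p$ of degree $k$, let $p^\sharp(g_\perp)$ be the element of the $k$th Hermite chaos with $\mathbb E[p^\sharp Z^k]=p(w)$. Its $L^2$ norm is $\|p\|/\sqrt{k!}$. If $k=2$, then also $\mathbb E[p^\sharp Z^4]=6|w|^2p(w)$.

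Set $d=10^3M\varepsilon$. Let $H_0,H_1,H_2$ be bounded versions, as functions of $g_\perp$, of
$$4\varepsilon U^\sharp-\tfrac{2\varepsilon}3B^\sharp,\qquad\varepsilon J^\sharp,\qquad\tfrac{2\varepsilon}dB^\sharp.$$
Let $\omega(X)$ be the density, relative to $\mathcal N(0,1)$, of the symmetric law under which $\chi=(X^2-1)/d$ is uniform on $[-1,1]$. Under this law, $\mathbb E\chi=0$ and $\mathbb E[\chi X^2]=d/3$. Define
$$W=d^2+\omega(X)\big[1-d^2+H_0+XH_1+\chi H_2\big].$$
For small $\varepsilon$, the bracket lies in $[0,2]$ on the support of $\omega$. Thus $d^2\le W\le O(1/d)$. Direct computation gives $\mathbb EW=1$ and
$$\begin{gathered}
\kappa:=\mathbb E[WX^4]=3d^2+(1-d^2)(1+d^2/3),\qquad\mathbb E[WX^3Z]=0,\qquad\mathbb E[WX^2Z^2]=|w|^2,\\
\mathbb E[WXZ^3]=\varepsilon J,\qquad\mathbb E[WZ^4]=3|w|^4+4\varepsilon(U-|w|^2B).
\end{gathered}$$
Expanding $\frac14\mathbb E\big[W((\alpha X+Z)^2-X^2)^2\big]$ now yields (2).

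**Part (b).** Take $\Pi$ on $\mathbb R^n$, of dimension $D=O(n^4)$. Expanding in an orthonormal basis shows that the functional
$$\Delta(p)=\mathbb E[Wp]-\frac1m\sum_iW(g_i)p(g_i)$$
has expected dual $L^2$ norm at most $\|W\|_\infty\sqrt{D/m}$. Symmetrization and contraction give
$$\mathbb E\sup_{\|p\|_{L^2}\le1}\Big|\frac1m\sum_i|p(g_i)|-\mathbb E|p|\Big|\le4\sqrt{D/m}.$$
By Markov's inequality, with the stated probability every $p\in\Pi$ satisfies
$$|\Delta(p)|\le\frac{d^2}{200}\|p\|_{L^2}\le\frac{d^2}2\cdot\frac1m\sum_i|p(g_i)|.$$
By Hahn–Banach, there are numbers $|\Delta_i|\le d^2/2$ with $\Delta(p)=\frac1m\sum_i\Delta_ip(g_i)$ on $\Pi$. Take $s_i=(W(g_i)+\Delta_i)^{1/4}$. Each term of the loss is homogeneous of degree four in its design vector, so the loss equals $F$. ∎

## B Proof of Lemma 2

Here $o(1)$ refers to $j\to\infty$, and "time" means $s_t$.

**Step 1: reaching the start of the valley.** Up to time $j^4$, the iterate moves by $O(c_0+1/j)$. For small $c_0$, the ratios $A=\vartheta/q_\parallel$ and $Y=|q_\perp|/q_\parallel$ then satisfy $|A-1|\le1/10$ and $Y\le1/10$. From that time on, $|e_t|\le\delta$.

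Since $R$ vanishes on the ray through $q_*$, the last two terms of (3) have gradient at most $j^{O(1)}(e^{-j^2}|q_\perp|+\delta)$. As long as $|A|\le2$ and $Y\le1$, one step therefore gives
$$\begin{aligned}
A^+&=A\big[1-(1+o(1))h(j^{-10}+j^{-5}|q_\perp|^2)\big]+O(h\delta),\\
Y^+&\le Y\big[1-hj^{-5}\vartheta^2+he^{-j}\big]+he^j\delta.
\end{aligned}$$
Between times $j^4$ and $j^{15}$, these inequalities keep $|A|\le2$ and $Y\le1/9$. Telescoping the second gives $\sum hj^{-5}\vartheta^2Y\le1/9$.

While $A\ge1/2$, we have $|q_\perp|^2=\vartheta^2Y^2/A^2\le\frac49\vartheta^2Y$, so $\sum hj^{-5}|q_\perp|^2\le4/81$. It follows that $A\ge1/2$ up to time $j^9$. During this period $\vartheta^2$ is bounded below, and the initial value of $Y$ is contracted by a factor $e^{-\Omega(j^4)}\ll\delta$. Thus $Y\le e^{2j}\delta$ from time $j^9$ to time $j^{15}$.

By time $j^{15}$, the initial value of $A$ has been contracted by $e^{-\Omega(j^5)}$. Define $\Gamma(\psi)=(0,q(\psi))/|q(\psi)|$. At the first index with $s_t\ge j^{15}$, we conclude that
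$$|\xi^t-\Gamma(0)|\le e^{3j}\delta. \tag{11}$$

**Step 2: geometry of the valley.** On the curve, $0<p_k\le e$, and the first three $\psi$-derivatives of $z_k$ and $p_k$ are $O(1)$. Hence $\Gamma$ is within $O(j^{-1/2})$, in $C^3$, of the unit-speed circle $e^{i\psi}$ in the output plane. The height $V(\psi)=\delta p_j(\Gamma(\psi))^4$ satisfies
$$V(0)=(1+o(1))\delta,\qquad(\log V)'=-4+o(1). \tag{12}$$

The nonnegative form $P-\delta p_j^4$ vanishes on the cone over $\Gamma$. Its Hessian $H$ at $\Gamma(\psi)$ is block diagonal. The $\vartheta$-entry is at least $j^{-10}$, and the $q$-block is $e^{-j^2}DR^\top DR$, where $DR$ is the Jacobian of $R$.

Consider a variation $\dot q$ with $|DR\,\dot q|\le1$. After subtracting multiples of $q(\psi)$ and $q'(\psi)$, we may assume that $\dot b=0$ and that $\dot z_0$ is parallel to $z_0$. The constraints then give
$$|\dot z_0|,|\dot p_0|\le1,\qquad|\dot z_k|\le2|\dot z_{k-1}|+2,\qquad|\dot p_k|\le6|\dot p_{k-1}|+2.$$
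So what remains of $\dot q$ has norm $e^{O(j)}$. Consequently $\ker H=\operatorname{span}(\Gamma,\Gamma')$, and all other eigenvalues of $H$ lie in $[e^{-2j^2},1]$.

**Step 3: following the valley.** Near a given point of $\Gamma$, write $\xi=\Gamma(\psi)+d$ with $d\perp\Gamma'(\psi)$. These local coordinates are $C^2$ with bounded derivatives, and we continue them along the trajectory. For unit $\xi$, we have $\langle d,\Gamma\rangle=-|d|^2/2$.

Put $\nu_t=(s_t+1/\delta)^{-1}\le\delta$. We show by induction that, for $j^{15}\le s_t\le\exp(2^{j/4})$,
$$|d_t|\le\nu_t^{0.7},\qquad\frac1{V(\psi_t)}=(1+o(1))\Big(\frac1\delta+16s_t\Big). \tag{13}$$
The base case follows from (11). By (12), the second relation keeps $\psi_t$ well inside $[-1,2^{j/2}]$. Beyond that, the induction step uses only its consequence $V\asymp\nu$.

Let $g$ be the gradient of $\delta p_j^4$ at $\Gamma(\psi_t)$. Then $|g|=4j\delta^{1/4}V^{3/4}\le\nu^{0.75}$. The Hessian of $\delta p_j^4$ between $\Gamma(\psi_t)$ and $\xi^t$ is $O(\nu^{0.5})$, and $|e_t|\le\nu^2$. Taylor expansion and normalization give
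$$\xi^{t+1}-\xi^t=-h\big(Hd+g-\langle g,\Gamma\rangle\Gamma\big)+O(h\nu^{1.2}).$$
In the local coordinates, this reads
$$\begin{aligned}
\psi_{t+1}-\psi_t&=-hV'/|\Gamma'|^2+O(h\nu^{1.2})=(4+o(1))hV,\\
|d_{t+1}|&\le(1-he^{-2j^2})|d_t|+O(h\nu^{0.75}).
\end{aligned}$$
Since $\nu^{0.05}\le\delta^{0.05}\ll e^{-2j^2}$, the second line is at most $(1-h\nu_t)\nu_t^{0.7}\le\nu_{t+1}^{0.7}$. By (12), the first line increases $1/V$ by $(16+o(1))h$, uniformly in $t$. This proves (13).

**Step 4: averaging.** Let $e^{j^4}\le s\le\exp(2^{j/4})$, so that $s\gg1/\delta$. Consider the time windows $[s/2,s)$ and $[s/(2e^4),s/e^4]$. By (12) and (13), any angle $\psi$ from the first exceeds any angle from the second by an amount in $(0.8,1.2)$.

Hence, in at least one window, all angles are at least $0.4$ from the direction of $\mathcal L$ modulo $\pi$. That window contributes at least
$$(1-o(1))\sin^2(0.4)\,\frac s{2e^4}>10^{-3}s.\qquad∎$$

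## C Proof of Lemma 3

Put $\widehat U=U-B$. We first show that $\widehat U$ has no approximate local minimum on the unit sphere at which $J$ is small.

**Claim.** *There is $c_2>0$, independent of $\varepsilon$, such that for large $n$ no unit vector $w$ and real number $\nu$ satisfy*
$$|J(w)|\le c_2,\qquad|\nabla\widehat U(w)-\nu w|\le c_2,\qquad d^\top\nabla^2\widehat U(w)d\ge\nu-c_2\quad\text{for all unit }d\perp w.$$

*Proof.* Otherwise there is a sequence of such pairs with $n\to\infty$ and errors tending to zero. Pass to a subsequence on which $\tau,v,u,\zeta,S,\nu$ converge, and use the same letters for the limits. The sums over $l$ in $B$ and $U$ contribute $o(1)$. Write $D_i=\operatorname{dist}(S,\mathcal L_i)^2$.

If $u_i\ne0$, stationarity gives $D_i-\lambda+2|u|^2-u_i^2=\nu$. The $u$-block of the Hessian is
$$\operatorname{diag}(D_i-\lambda+2|u|^2-3u_i^2)+4uu^\top.$$
If two coordinates $u_i,u_k$ were nonzero, the direction $u_ke_{u_i}-u_ie_{u_k}$ would have curvature strictly below $\nu$. So at most one is nonzero, and $J=0$ forces $u=0$. Testing the directions $e_{u_i}$ and using (5) now gives $\nu\le-\lambda/2$.

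Since $u=0$, the gradient is asymptotically supported on the three orthonormal directions measured by $\tau$, $v$ and $\zeta$. Since $\nu\ne0$, so is $w$, which means $\tau^2+v^2+\zeta^2=1$. Stationarity in $\zeta$ reads
$$\nu\zeta=\beta\rho^{-2}\tau^2(\zeta-\tau).$$
As $\nu<0$, this gives $|\zeta|\le|\tau|$. Thus $Q=v^2+3\tau^2\ge1$. Euler's identity and (6) then yield
$$0>\nu=4U-2B\ge\tfrac34\rho^{-2}Q^2-Q,$$
which is impossible for $\rho\le1/2$. ∎

On $\{|x|\le3\}$, $F-F_0$ is $O(\varepsilon)$ in $C^3$. With $g=1-3|x|^2$,
$$\nabla F_0=-gx-2\alpha^3e_1,\qquad\nabla^2F_0=-gI+6xx^\top-6\alpha^2e_1e_1^\top.$$
In particular $\nabla^2F_0(\pm e_1)=2I$. Together with (8), this gives conditions 1–3 of Definition 1 for an absolute $\gamma$.

Suppose condition 4 fails at $x$. Then $\operatorname{dist}(x)>\gamma$, $|\nabla F|\le\varepsilon^2$ and $\nabla^2F\succeq-\varepsilon^2I$. By (8), $|x|\le3/2$.

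The function $F_0$ depends only on $(\alpha,|w|)$. Its critical set consists of $0$, $\pm e_1$, and the sphere $\{\alpha=0,|w|^2=1/3\}$. As $\varepsilon\to0$, the distance from $x$ to this set tends to zero, uniformly in $n$. The points $\pm e_1$ are excluded by assumption, and $0$ is excluded because $\nabla^2F_0(0)=-I$. So $x$ is close to the sphere. We now draw three conclusions in turn.

1. The equation $\nabla_wF=O(\varepsilon^2)$ gives $g=O(\varepsilon)$.
2. Along the normalized projection of $e_1$ onto $x^\perp$, the curvature is at most $-3\alpha^2+O(\varepsilon)$. Hence $\alpha=O(\sqrt\varepsilon)$.
3. Since $\partial_\alpha F=\alpha(-g-2\alpha^2+O(\varepsilon^2))+\varepsilon J$, we get $J(w)=O(\sqrt\varepsilon)$.

Set $\hat w=w/|w|$ and $\nu=g/(\varepsilon|w|^2)+2B(\hat w)$. By homogeneity, for unit $d\perp w$,
$$\begin{aligned}
\nabla_wF&=\varepsilon|w|^3\big(\nabla\widehat U(\hat w)-\nu\hat w\big)+O(\varepsilon^{3/2}),\\
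d^\top\nabla_w^2F\,d&=\varepsilon|w|^2\big(d^\top\nabla^2\widehat U(\hat w)d-\nu\big)+O(\varepsilon^{3/2}).
\end{aligned}$$
Thus $(\hat w,\nu)$ satisfies the three conditions of the Claim with errors $O(\sqrt\varepsilon)$. For small $\varepsilon$ this is a contradiction. ∎

## D Proof of Lemma 4

All statements concern indices up to $t+1$. The constants $C$ are absolute, and $a=1/100$.

**Step 1: growth of $\tau$.** Let $t_0$ be the first index with $\bar\tau\ge a$. While $\bar\tau,|\bar v|\le a$, the bracket in the $\bar\tau$-equation of (9) is at least $1.99$, and the bracket in the $\bar v$-equation lies in $[0,1.01]$. By (7), this lasts for a $\sigma$-time of at most $\frac13\log n$.

Split $\bar v$ into the part propagated from $\bar v^0$ and the part forced by $\bar\tau^3$. The first is $O(n^{-0.45+0.34})=o(1)$. The second stays in $[0,\bar\tau/2]$ by induction, because $1.01+2a^2<1.99$. Hence $-o(1)\le\bar v\le a$ up to $t_0$, and $\sigma_{t_0}\le\frac13\log n$.

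**Step 2: suppression of $\tau$.** Under (H), the pair $(\bar\tau,\bar v)$ follows an Euler scheme for the gradient flow of
$$L(\tau,v)=-\tau^2-\tfrac12v^2+\tfrac14Q^2-\tau^3v,\qquad Q=v^2+3\tau^2.$$
The steps are at most $\varepsilon$, and the error in the vector field is $O(\beta+\rho^2)$.

On the segment $\{a\}\times[0,a]$ we have $L<0$. The flow from this segment stays in the closed positive quadrant, and by (6) it stays in $\{Q<8/3\}$.

The only critical point in that quadrant with $L<0$ is $(0,1)$. Indeed, if $\tau>0$, then $v(Q-1)=\tau^3$ forces $Q>1$. The other equation, $3Q-3\tau v=2$, is then impossible because $3\tau v\le Q$. The point $(0,1)$ is a nondegenerate minimum. By compactness, after an absolute time $\sigma_*$ every flow line from the segment is within $a/2$ of it.

For small $\beta,\rho,\varepsilon$, Gronwall's inequality shows that the iterates keep $|\bar\tau|,|\bar v|\le2$ and enter the box
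$$\{0<\bar\tau\le a,\ |\bar v-1|\le a\}$$
by time $\sigma_{t_0}+\sigma_*+1$. In this box, the bracket in the $\bar\tau$-equation is at most $-1/2$. The $\bar v$-update is monotone in $\bar v$ and points inward at $\bar v=1\pm a$. So the box is invariant. Combining this with Step 1, at all times
$$0<\bar\tau\le Ce^{-|\sigma-\sigma_{t_0}|/2}. \tag{14}$$

**Step 3: launching the rotors.** Let $t_*$ be the first index with $\sigma\ge\sigma_{t_0}+A$, where $A\ge\sigma_*+1$ is a large absolute constant. Then $\sigma_{t_*}\le0.4\log n$, and (a) follows from Step 2. Define
$$I_k=\beta\sum_{i<k}h_i(\bar\tau^i)^2(\bar\tau^i-\bar\zeta^i).$$
By (14), $|I_k|\le C\beta\min\{1,e^{\sigma_k-\sigma_{t_0}}\}$.

The first two terms in the $\bar\xi_l$-equation are at most $Cj_l^{-2}|\bar\xi_l|$. Over a time $O(\log n)$, they amplify errors by $n^{o(1)}$ for $l\le3$ and by $1+o(1)$ for $l=4$. Gronwall's inequality and (7) therefore give, for $k\le t_*$ and small $c_*$,
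$$\big|\bar\xi_l^k-\tfrac12I_k\xi_{*l}\big|\le C\sqrt{c_*}/\rho+o(1)\le\beta^2.$$
In particular, $|\bar\xi_l|$ and $|\bar\zeta|$ are $O(\beta)$ up to $t_*$. It follows that
$$I_{t_*}=\beta\sum_{i<t_*}h_i(\bar\tau^i)^3+O(\beta^2).$$
Since $\bar\tau\ge a/2$ for an absolute length of time after $t_0$, we get $c_3\beta\le I_{t_*}\le C\beta$, with $c_3>0$ independent of $A$. So at time $t_*$ the direction of $\bar\xi_l$ is within $O(\beta)$ of $\xi_{*l}$.

**Step 4: after the launch.** By (14) and (H), for $k\ge t_*$,
$$|E_l^k|\le C\beta e^{-A}e^{-(\sigma_k-\sigma_{t_*})}+Cn^{-0.8}e^{-2\lambda\sigma_k},\qquad\sum_{k\ge t_*}h_k|E_l^k|\le C\beta e^{-A}+o(1).$$
We have $|\nabla P_l(\bar\xi_l)|\le Cj_l^{-5}|\bar\xi_l|^3$. Hence the first two terms in the $\bar\xi_l$-equation together cannot decrease the norm when $|\bar\xi_l|\le1/2$, and cannot increase it when $|\bar\xi_l|\ge3/2$. In any one step they change it by $o(1)$. For large $A$, it follows that
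$$c_3\beta/4\le|\bar\xi_l|\le2$$
from $t_*$ on.

Finally, factor the radial multiplier $1+h\rho^2j_l^{-2}(\mu-|\bar\xi_l|^2)=1+o(1)$ out of the update. The direction of $\bar\xi_l$ then obeys the recursion of Lemma 2, with
$$h'=(1+o(1))h\rho^2|\bar\xi_l|^2,\qquad e=-\frac{E_l}{\rho^2|\bar\xi_l|^3}.$$
The bounds above give $c_1h\le h'\le h$ and the required exponential decay of $e$. They also give $\sum h'|e|\le Ce^{-A}+o(1)$. Taking $A$ large and $\beta$ small verifies the condition involving $c_0$. ∎

## E Proof of Lemma 5

For $c\in f(\mathcal B)$, let $\varphi(c)=\min\{|\nabla f(x)|:x\in\mathcal B,\ f(x)=c\}$. Along the segment from $x^t$ to $x^{t+1}$, the gradient differs from $\nabla f(x^t)$ by at most $\frac14|\nabla f(x^t)|$. So $f$ decreases at a rate of at least $\varphi(f)/2$ per unit length. The total length is therefore at most $2\int dc/\varphi(c)$.

Fix $\iota>0$. The minimum of $|\nabla f(x)|^2+\langle\ell,x\rangle$ over $\mathcal B\cap\{f=c\}$ is concave in $\ell$. It is thus differentiable for almost every $\ell$, and there the minimizer is unique. By Fubini's theorem, we can fix $|\ell|\le\iota$ such that the minimizer $x(c)$ is unique for almost every $c$. By semialgebraicity, it is unique and $C^1$ outside a finite set.

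We have $|\nabla f(x(c))|^2\le\varphi(c)^2+4\iota$ and $\langle\nabla f(x(c)),x'(c)\rangle=1$. Hence
$$\int\frac{dc}{\sqrt{\varphi(c)^2+4\iota}}\le\sum_{i=1}^n\int|x_i'(c)|\,dc=\sum_{i=1}^n\int_{-2}^2\#\{c:x_i(c)=a\}\,da. \tag{15}$$

We use quantifier elimination in the following form [BPR06, Theorem 14.16]. A formula with $s$ polynomials of degree at most $d$, a bounded number of free variables and one block of $k$ quantified variables is equivalent to a quantifier-free formula with $(sd)^{O(k)}$ polynomials of degree $d^{O(k)}$.

It follows that the image of $\mathcal B$ in $\mathbb R^3$ under
$$x\mapsto\big(f(x),\ |\nabla f(x)|^2+\langle\ell,x\rangle,\ x_i\big)$$
is described by $e^{O(n)}$ polynomials of degree $e^{O(n)}$. The graph of $x_i(\cdot)$ is obtained from this image by minimizing the second coordinate. That eliminates a bounded number of further variables, so the graph has a description of the same size.

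All but finitely many of the fibers counted in (15) are finite, and each finite fiber has $e^{O(n)}$ points. The bound does not depend on $\iota$. Letting $\iota\to0$ completes the proof. ∎

## F Proof of Lemma 6

If $|\nabla f(x^t)|\ge\theta$, the next step has length at least $\eta\theta\ge r_0$. So on the event in question, $x^t$ lies in
$$\mathcal Z=\{x\in\mathcal B:\lambda_{\min}(\nabla^2f(x))\le-\theta\}.$$
Take an $r_0$-net of $\mathcal Z$, contained in $\mathcal Z$, of size at most $(5/r_0)^n$. Put $s=C_1nt$. For some net point $z$, the iterates $x^t,\dots,x^{t+s}$ all lie within $2r_0$ of $z$. We bound the volume of the set of starting points with this property.

At most $n-1$ eigenvalues of $\nabla^2f(z)$ lie in $(-\theta,-\theta/2)$. Hence this interval contains a spectral gap of length $\theta/(2n)$. Split $\mathbb R^n=E_-\oplus E_+$ at the gap, where $E_-\ne\{0\}$ carries the lower eigenvalues.

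For two trajectories that stay within $2r_0$ of $z$, their difference evolves by
$$\Delta^+=\big(I-\eta\nabla^2f(z)+\eta E\big)\Delta,\qquad\|E\|\le2r_0/\theta=\theta/(6n).$$
Since $2\sqrt2/6<1/2$, this map preserves the cone $|\Delta_-|\ge|\Delta_+|$. Inside the cone, it multiplies $|\Delta_-|$ by at least $1+\eta\theta/4$.

Thus every line parallel to a fixed vector of $E_-$ meets our set in a subset of diameter at most $4r_0(1+\eta\theta/4)^{-s}$. The set therefore has volume at most $(1+\eta\theta/4)^{-s}$.

The GD map is injective on $\mathcal B$, with Jacobian determinant at least $2^{-n}$. On the event $x^0\in\mathcal B$, the density of $x^t$ is therefore at most $n^{n/2}2^{nt}$. The probability in the lemma is consequently at most
$$(5/r_0)^n\,n^{n/2}\,2^{nt}\,(1+\eta\theta/4)^{-C_1nt}.$$
For large $C_1$, this is at most $e^{-t}$ for all $t\ge n$. ∎
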